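# Affine equivariant wild trimming and the number of unsafe anchors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cerioli, Farcomeni and Riani (2019) proposed to anchor a trimmed estimator of location and scatter at a point, so that its breakdown point follows the trimming level α beyond 0.5. We show that in dimension v ≥ 2 their anchored Minimum Covariance Determinant has breakdown point about 1 − α in this range. We then construct an estimator that is affine equivariant in the data and the anchor jointly. Let a fraction α of a sample in general position be replaced by arbitrary points. Its location and largest eigenvalue stay bounded for every anchor. For large samples, its smallest eigenvalue stays away from zero when the anchor is any genuine observation, with at most v⌊α/(1 − α)⌋ exceptions. No equivariant estimator with non-exploding scatter has fewer exceptions. For normal samples whose size is a sufficiently large multiple of v, we also obtain dimension-free bias bounds. With one random anchor these are minimax optimal up to factors that depend only on α.

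**Key words:** Affine Equivariance; Anchoring; Breakdown Point; List Decoding; MCD; Minimax Bias

## 1 Introduction

When one cluster is the target of estimation, all the other clusters act as outliers, and more than half of the data may have to be trimmed. Let $\mathcal X=(x_1,\dots,x_n)$ be a sample of $v$-variate observations in general position, meaning that no hyperplane contains $v+1$ of them. For a trimming level $\alpha\in(0,1)$ put $h=n-\lfloor n\alpha\rfloor$. We assume throughout that $h\ge v+1$. The observed sample belongs to

$$\mathfrak Y(\mathcal X)=\{\mathcal Y=(y_1,\dots,y_n):\ y_i=x_i\text{ for at least }h\text{ indices }i\},\tag{1}$$

and the observations with $y_i=x_i$ are called *genuine*.

A location estimator $t$ breaks down when $\|t\|$ can be made arbitrarily large. A scatter estimator $T$ breaks down when $\lambda_{\max}(T)$ can be made arbitrarily large (explosion) or $\lambda_{\min}(T)$ arbitrarily small (implosion). The breakdown point (BP) is the least fraction of replaced observations that has this effect. For affine equivariant scatter estimators it is at most

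$$\lfloor (n-v+1)/2\rfloor/n\tag{2}$$

(Davies, 1987; Lopuhaä and Rousseeuw, 1991).

To get past (2), Cerioli et al. (2019) fix an anchor $x_0$. They minimize an objective function, such as the covariance determinant, over the subsets whose convex hull contains $x_0$. Their main result (Proposition 3 for location, Theorem 2 for scatter) assigns the BP $(\lfloor n\alpha\rfloor+1)/n$ to this estimator, also for "wild" levels $\alpha\ge0.5$. It comes with three qualifications: the remaining genuine points must surround $x_0$, the contaminants must be in general position for the scatter result, and affine equivariance is given up.

Our aim is to find out how much anchoring can achieve. We first show that the stated BP does not hold for the anchored Minimum Covariance Determinant (MCD) when $v\ge2$. We then obtain the following results for a new equivariant estimator, with no restriction on which points are replaced or on what replaces them.

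* For every anchor, location and largest eigenvalue withstand $\lfloor n\alpha\rfloor$ replacements. Implosion requires the anchor to be near one of a few hyperplanes determined by the data.
* For large $n$, all but $v\lfloor\alpha/(1-\alpha)\rfloor$ of the genuine observations are safe anchors. This number is the smallest possible among equivariant estimators whose scatter does not explode.
* With $v+1$ affinely independent anchors there is no breakdown at all. When $2h\le n$, no equivariant estimator achieves this with fewer anchors.
* At the normal model, and for $n$ at least a large multiple of $v$, the bias is bounded independently of $v$ and $n$. For scatter, the bound has the optimal dependence on the confidence level and on the number of anchors.

The substantive case is that of a single anchor. The anchor itself is a bounded location estimator, and $v+1$ anchors supply a scatter matrix of their own. A single anchor carries no information on scatter, and under normality it lies at Mahalanobis distance about $\sqrt v$ from the centre.

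The closest work outside the trimming literature is on list-decodable estimation, where several candidates are reported and one of them must be accurate (Balcan et al., 2008; Charikar et al., 2017). Ivkov and Kothari (2022) compute such lists for a normal mean and covariance in polynomial time, with dimension-free errors; see also Diakonikolas et al. (2023). Charikar et al. (2017) also introduced the semi-verified model, in which independent trusted observations are used to choose from a list. The use of $v+1$ auxiliary points to localize a normal law appears in Bie et al. (2022).

We build on these ideas, but we pool the candidates instead of choosing one. This gives bounds that hold for every anchor, including anchors known to the adversary. To our knowledge, the exact count of unsafe anchors and the optimal scatter rates are new. We make no claim about computational efficiency.

In §2 we analyse the anchored MCD and define the new estimator. Its breakdown properties and their optimality are proved in §3, and its bias is studied in §4. Open questions are collected in §5.

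## 2 Anchored trimming

Let $\mathcal A=(a_1,\dots,a_r)$ be a tuple of anchors in $\mathbb R^v$. An anchored estimator maps $(\mathcal Y;\mathcal A)$ to a vector $t$ and a positive semidefinite matrix $T$. It is *equivariant* if, for every nonsingular affine map $g(x)=Mx+c$,

$$t(g\mathcal Y;g\mathcal A)=g\{t(\mathcal Y;\mathcal A)\},\qquad T(g\mathcal Y;g\mathcal A)=M\,T(\mathcal Y;\mathcal A)\,M'.\tag{3}$$

If the anchor is an observation $y_i$, then (3) is ordinary affine equivariance of a function of the data alone.

For a set $H$ of indices, $\bar y_H$ and $S_H$ denote the mean and the covariance matrix, with divisor $|H|$, of the corresponding points. We write $\preceq$ for the Loewner order.

### 2.1 The anchored MCD

Call an $h$-subset *feasible* if its convex hull contains $x_0$. Up to a consistency factor, the anchored MCD is $(\bar y_H,S_H)$ for a feasible $H$ that minimizes $\det S_H$. In the *restricted* BP of Cerioli et al. (2019), the points that are not replaced must have $x_0$ in their convex hull.

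**Proposition 1** *Let $v\ge2$ and $2h<n+v$. Suppose that $x_0,x_1,\dots,x_n$ are in general position and that $x_0$ lies in the convex hull of $\mathcal X$. Then the restricted BP of the anchored MCD is $(h-v+1)/n$, for both location and scatter. This remains true if the contaminated sample is required to be in general position.*

*Proof.* Take $x_0=0$. Let $\omega>0$ be the smallest width of a simplex spanned by $0$ and $v$ points of $\mathcal X$. The hull of a feasible subset with at least $v$ genuine points contains such a simplex. Hence, for every such subset,

$$S_H\succeq cI,\qquad c=\omega^2/(2h).\tag{4}$$

Suppose that at most $h-v$ points are replaced, in the restricted sense. Since $h-v<n-h$, Carathéodory's theorem gives a feasible genuine $h$-subset, so the minimal determinant is bounded. Every $h$-subset has at least $v$ genuine points, so the optimal one satisfies (4). Its largest eigenvalue is therefore bounded. So is its mean, because $\|x_i-\bar y_H\|^2\le h\lambda_{\max}(S_H)$ for any genuine $i\in H$.

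Now replace $m=h-v+1\ge2$ points. Since $n-h\ge2$, we can leave untouched $v+1$ points whose hull contains $0$. Let $x_1,\dots,x_{v-1}$ be among them, let $z\ne0$ be their sum, and let $e$ be a unit vector orthogonal to them. For $R>0$, put one contaminant at $-Rz+\eta e$ and the others at $-Rz-\eta e$.

Consider the $h$-subset formed by $x_1,\dots,x_{v-1}$ and the contaminants. Its points span $\mathbb R^v$, and a strictly positive combination of them vanishes, so $0$ is interior to its hull. For fixed $R$ and small $\eta\in(0,1)$, its determinant is less than $c^v$. Both properties survive a small perturbation of the contaminants into general position.

By (4), every optimal subset then has at most $v-1$ genuine points. It thus consists of all $m$ contaminants and $v-1\ge1$ genuine points. Its mean and its largest eigenvalue diverge as $R\to\infty$. □

The condition $2h<n+v$ holds for every $\alpha\ge0.5$. The BP is then about $1-\alpha$, and is strictly smaller than $(\lfloor n\alpha\rfloor+1)/n$. The argument of Cerioli et al. (2019) takes an unbounded feasible subset to have an unbounded objective value, and long thin subsets through the anchor violate this.

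Changing to another equivariant objective function does not give unrestricted protection.

**Proposition 2** *Let $v\ge2$, $2h\le n$ and $x_0\notin\mathcal X$. Suppose that a rule selects an $h$-subset $H(\mathcal Y;x_0)$, and that the selection is unchanged when a nonsingular affine map is applied to $\mathcal Y$ and $x_0$. Then $\lambda_{\max}(S_H)$ is unbounded on $\mathfrak Y(\mathcal X)$.*

*Proof.* Take an affine function $\ell$ that vanishes at $x_0$ and has distinct nonzero values on $\mathcal X$. Take $e\neq0$ in the kernel of its linear part. The shear $g(x)=x+\tau\ell(x)e$ fixes $x_0$.

Let $\mathcal Y$ be obtained by applying $g$ to the last $n-h$ points of $\mathcal X$. Both $\mathcal Y$ and $g^{-1}\mathcal Y$ belong to $\mathfrak Y(\mathcal X)$, and the rule selects the same indices in both. For any two indices, the distance between the corresponding points diverges in at least one of the two samples as $\tau\to\infty$. The claim follows because $\lambda_{\max}(S_H)$ is at least the squared diameter of the subset divided by $2h$. □

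We must therefore combine several trimmed fits.

### 2.2 The pooled anchored estimator

Put $f(k)=kh-v\binom k2$ and define

$$K=\min\{k\ge1: f(k+1)>n\},\qquad q=\left\lceil \{(K+1)h-n\}\Big/\tbinom{K+1}{2}\right\rceil .\tag{5}$$

We speak of the *regular case* when the minimum exists. It exists whenever $h^2\ge2vn$, since $f(\lceil h/v\rceil)>h^2/(2v)$. In the regular case $f(K)\le n<f(K+1)$, which gives $h>Kv$, and we have $v+1\le q\le h$. Outside the regular case we set $q=v+1$ and $K=\lfloor\binom n{v+1}/\binom h{v+1}\rfloor$.

The estimator is computed in three steps.

1. **Candidate fits.** Call an $h$-subset $H$ admissible if $S_J$ is nonsingular for every $q$-subset $J\subseteq H$, and put
$$\kappa(H)=\max_{J\subseteq H,\ |J|=q}\lambda_{\max}(S_J^{-1}S_H).$$
Scan the admissible subsets in increasing order of $\kappa$, breaking ties by their indices. Keep a subset if it shares fewer than $q$ indices with each subset already kept. Let $(m_j,S_j)$, $j=1,\dots,L$, be the means and covariance matrices of the kept subsets, and let
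$$d_j(x)=\{(x-m_j)'S_j^{-1}(x-m_j)\}^{1/2}.$$

2. **Inflation.** The outlyingness of the anchors for candidate $j$ in direction $u$ is
$$o_j(u)=\left[\frac1r\sum_{k=1}^r\frac{\{u'(a_k-m_j)\}^2}{u'S_ju}\right]^{1/2},\qquad o_j(0)=0.$$
For $i\ne j$ let $u_{ij}$ maximize $u'S_iu/u'S_ju$. Let $w_j$ be the smallest of the numbers $1,2,4,\dots$ that is at least $o_j(u_{ij})$ and at least $o_j\{S_j^{-1}(m_i-m_j)\}$, for all $i\neq j$.

3. **Pooling.** For the current $w=(w_1,\dots,w_L)$, compute
$$T_w=\Big(\sum_j w_j^{-2}S_j^{-1}\Big)^{-1},\qquad t_w=T_w\sum_jw_j^{-2}S_j^{-1}m_j,\qquad z_j(w)=S_j^{-1}(t_w-m_j).\tag{6}$$
Double every $w_j$ for which $o_j\{z_j(w)\}>w_j$, and repeat until there is none. The final value of $(t_w,T_w)$ is the estimate $(\hat t,\hat T)$.

If no subset is admissible, which cannot happen on $\mathfrak Y(\mathcal X)$, we set $\hat t=a_1$ and $\hat T=0$. If a direction $u_{ij}$ is not unique, it is chosen by a fixed Borel rule. This rule is applied in the coordinates that send the lexicographically first affinely independent $(v+1)$-tuple of $\mathcal Y$ to the standard simplex. Every step then commutes with affine maps, so $(\hat t,\hat T)$ satisfies (3).

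Step 1 adapts known arguments. Packings of nearly disjoint subsets are used by Steinhardt et al. (2018). That overlapping, well spread subsets have comparable covariances underlies the work of Karmalkar et al. (2019) and Ivkov and Kothari (2022). The index $\kappa$ resembles the incongruence index of Vakili and Schmitt (2014). Pairwise tests are standard in hypothesis selection (Devroye and Lugosi, 2001), and (6) is precision-weighted pooling, as in Julier and Uhlmann (1997). What is specific to our construction is the way the anchors determine the weights.

## 3 Robustness properties and their optimality

Since $\mathcal X$ is in general position, there is $\Lambda\ge1$ such that every $q$-subset $J$ of $\mathcal X$ satisfies

$$\Lambda^{-1}I\preceq S_J\preceq \frac1q\sum_{i\in J}x_ix_i'\preceq\Lambda I.\tag{7}$$

We fix a number $B\ge2(h\Lambda^3/q)^{1/2}$.

**Lemma 1** *For every $\mathcal Y\in\mathfrak Y(\mathcal X)$ we have $1\le L\le K$, and some candidate, labelled $*$, satisfies*

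$$\|m_*\|\le B,\qquad B^{-2}I\preceq S_*\preceq B^2I.\tag{8}$$

*Proof.* In the regular case, $K+1$ kept subsets would cover at least $(K+1)h-(q-1)\binom{K+1}2>n$ indices, which is impossible. Otherwise, $L\le K$ because each $(v+1)$-subset lies in at most one kept subset.

Let $H_0$ be a genuine $h$-subset. It is admissible. Averaging the last inequality of (7) over its $q$-subsets gives $S_{H_0}\preceq\Lambda I$, so $\kappa(H_0)\le\Lambda^2$. Either $H_0$ is kept, or it shares at least $q$ indices with a subset kept earlier. In both cases some kept subset $H_*$ has $\kappa(H_*)\le\Lambda^2$ and contains a genuine $q$-subset $J$. Therefore

$$\frac qh\{S_J+(\bar y_J-m_*)(\bar y_J-m_*)'\}\preceq S_*\preceq\Lambda^2S_J\preceq\Lambda^3I .$$

Together with $S_J\succeq\Lambda^{-1}I$ and $\|\bar y_J\|\le\Lambda^{1/2}$, this gives (8). □

**Lemma 2** *Step 3 terminates, and at termination, for every $j$,*

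$$w_j\le2\max\{1,\max_kd_j(a_k)\},\qquad \hat T\preceq w_j^2S_j,\qquad d_j(\hat t)\le\sqrt L\,w_j.$$

*Proof.* By the Cauchy–Schwarz inequality, $o_j(u)\le\max_kd_j(a_k)$ for all $u$. A weight is doubled only while it is below this bound, which gives termination and the first inequality. The second is immediate from (6).

For the third, write $z_j=z_j(w)$. Then $\sum_jw_j^{-2}z_j=0$ and $z_j'S_jz_j=d_j^2(\hat t)$. Let $\bar a$ be the mean of the anchors and let $F=\sum_jd_j^2(\hat t)/w_j^2$. We have

$$F=\sum_j\frac{z_j'(\hat t-m_j)}{w_j^2}=\sum_j\frac{z_j'(\bar a-m_j)}{w_j^2}\le\sum_j\frac{o_j(z_j)\,d_j(\hat t)}{w_j^2}\le\sum_j\frac{d_j(\hat t)}{w_j}\le\sqrt{LF},$$

where the second inequality is the stopping rule. Hence $F\le L$. □

Taking $j=*$, we obtain

$$\|\hat t\|\le B+\sqrt K\,Bw_*,\qquad \hat T\preceq B^2w_*^2I.\tag{9}$$

We now formalize the use of an observation as the anchor. The *number of unsafe anchors* $\nu(\mathcal X)$ of an estimator is the least integer $k$ with the following property. There is $C<\infty$ such that, for every $\mathcal Y\in\mathfrak Y(\mathcal X)$, the bounds

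$$\|t(\mathcal Y;x_i)\|\le C,\qquad C^{-1}I\preceq T(\mathcal Y;x_i)\preceq CI\tag{10}$$

fail for at most $k$ genuine indices $i$. The exceptional indices may depend on $\mathcal Y$. The estimator is *non-exploding* at $\mathcal X$ if $\lambda_{\max}\{T(\mathcal Y;x_i)\}$ is bounded over all $\mathcal Y\in\mathfrak Y(\mathcal X)$ and all genuine $i$.

For a hyperplane $\Pi$, let $\operatorname{dist}(\mathcal A,\Pi)$ be the root mean square of the Euclidean distances from the anchors to $\Pi$.

**Theorem 1** *Let $\mathcal X$ be in general position. For each $\mathcal Y\in\mathfrak Y(\mathcal X)$ there are at most $K-1$ hyperplanes $\Pi_j$, not depending on the anchors, such that for every $\mathcal A$*

$$\|\hat t\|\le3\sqrt K\,B^2(B+R),\qquad \frac{s(\mathcal A)^2}{KB^4}\,I\preceq\hat T\preceq4B^4(B+R)^2I,\tag{11}$$

*where $R=\max_k\|a_k\|$ and $s(\mathcal A)=\min\{1,\min_j\operatorname{dist}(\mathcal A,\Pi_j)\}$. Consequently:*

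*(i) for any anchors, $\hat t$ and $\lambda_{\max}(\hat T)$ stay bounded under $\lfloor n\alpha\rfloor$ arbitrary replacements;*

*(ii) the number of unsafe anchors satisfies $\nu(\mathcal X)\le v(K-1)$;*

*(iii) if the anchors affinely span $\mathbb R^v$, the unrestricted BP of both $\hat t$ and $\hat T$ is at least $(\lfloor n\alpha\rfloor+1)/n$.*

*Proof.* Lemma 2 and (8) give $w_*\le2B(B+R)$. The upper bounds in (11), and hence (i), follow from (9).

Let $\sigma_j^2=\lambda_{\min}(S_j)$. For $j\neq*$, scale $u=u_{*j}$ to unit length and put $\Pi_j=\{x:u'(x-m_j)=0\}$. Compare $u$ with a unit eigenvector of $S_j$ for the eigenvalue $\sigma_j^2$. By the maximality of $u$ and by (8),

$$\frac{B^2}{u'S_ju}\ge\frac{u'S_*u}{u'S_ju}\ge\frac{1}{B^2\sigma_j^2}.$$

Thus $u'S_ju\le B^4\sigma_j^2$, and so $o_j(u)\ge\operatorname{dist}(\mathcal A,\Pi_j)/(B^2\sigma_j)$. It follows that the weights of Step 2 already satisfy

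$$w_j\sigma_j\ge s(\mathcal A)/B^2.\tag{12}$$

This also holds for $j=*$, because $w_*\ge1$ and $\sigma_*\ge1/B$. Step 3 only increases the weights, so each term of $\hat T^{-1}$ in (6) is at most $B^4s(\mathcal A)^{-2}I$ when $s(\mathcal A)>0$. This proves the lower bound in (11), which is trivial when $s(\mathcal A)=0$.

By general position there is $s_0\in(0,1]$, depending only on $\mathcal X$, such that no hyperplane is at distance less than $s_0$ from each of $v+1$ points of $\mathcal X$. Hence $s(x_i)<s_0$ for at most $v(K-1)$ indices $i$, which proves (ii).

For every hyperplane, $\operatorname{dist}(\mathcal A,\Pi)^2$ is at least the smallest eigenvalue of the covariance matrix of the anchors. This is positive under the assumption of (iii), which completes the proof. □

The lower bounds use affine maps that fix a hyperplane, a device of Davies (1987) and Davies and Gather (2005). Here several such maps are applied to different parts of one sample.

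**Theorem 2** *Let $(t,T)$ be any equivariant anchored estimator.*

*(i) If $\mathcal X$ is in general position and the estimator is non-exploding at $\mathcal X$, then*
$$\nu(\mathcal X)\ge\min\left\{h,\ v\left\lfloor\frac{n-h}{h-v}\right\rfloor\right\}.$$

*(ii) In the regular case with $v\ge2$, there is a sample $\mathcal X$ in general position, the same for all estimators, at which $\nu(\mathcal X)\ge v(K-1)/2$. If the estimator is non-exploding at this sample, then $\nu(\mathcal X)\ge v(K-1)$.*

*(iii) If $2h\le n$ and the anchors lie in a hyperplane, as they do when $r\le v$, then $T(\cdot\,;\mathcal A)$ breaks down on $\mathfrak Y(\mathcal X)$ for every $\mathcal X$.*

*Proof.* (i) Let $k=\lfloor(n-h)/(h-v)\rfloor$. Choose $v$-subsets $J_1,\dots,J_k$ of $\{1,\dots,h\}$ whose union has $\min(h,vk)$ elements. Choose also disjoint $(h-v)$-subsets $E_1,\dots,E_k$ of $\{h+1,\dots,n\}$. Let $g_j$ fix pointwise the hyperplane through the points of $J_j$ and contract its normal direction by the factor $\eta$.

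Put $y_p=g_j(x_p)$ for $p\in E_j$, and $y_p=x_p$ for all other $p$. Then $\mathcal Y\in\mathfrak Y(\mathcal X)$. Also $g_j^{-1}\mathcal Y\in\mathfrak Y(\mathcal X)$, since this sample agrees with $\mathcal X$ on $J_j\cup E_j$. For $p\in J_j$, equivariance gives

$$\lambda_{\min}\{T(\mathcal Y;x_p)\}\le\eta^2\lambda_{\max}\{T(g_j^{-1}\mathcal Y;x_p)\}.\tag{13}$$

The right side tends to $0$ with $\eta$. Whatever $C$ is, (10) therefore fails on the whole of $J_1\cup\dots\cup J_k$ for small $\eta$.

(ii) For $j=1,\dots,K$ let $\ell_j(x)=2^je_1'x-4^j$, where $e_1,e_2,\dots$ are the coordinate vectors. For $i<j$, the functions $\ell_i$ and $\ell_j$ agree on the hyperplane $\{x:e_1'x=2^i+2^j\}$. These $\binom K2$ hyperplanes are disjoint.

Place $v$ points of $\mathcal X$ on each of them, and then place the remaining points. We do this one point at a time, avoiding the affine hulls of all sets of at most $v$ earlier points. This is possible because none of those hulls contains the hyperplane being filled. The resulting sample is in general position.

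Let $E_j$ consist of the $v(K-1)$ indices on the hyperplanes that involve $j$, together with $h-v(K-1)$ further indices used by no other set. In total $f(K)\le n$ indices are needed. Put $g_j(x)=x+\tau\ell_j(x)e_2$ and $y_p=g_j(x_p)$ for $p\in E_j$, leaving the other points unchanged. This is consistent, because $g_i(x_p)=g_j(x_p)$ for $p\in E_i\cap E_j$.

The sample $\mathcal Y_j=g_j^{-1}\mathcal Y$ agrees with $\mathcal X$ on $E_j$, so it lies in $\mathfrak Y(\mathcal X)$. For $i\ne j$ and $p\in E_i\cap E_j$, equivariance gives

$$T(\mathcal Y_i;x_p)=M\,T(\mathcal Y_j;x_p)\,M',\qquad M=I+\tau(2^j-2^i)e_2e_1'.$$

Since $\|M\|\ge\tau$,

$$\lambda_{\max}\{T(\mathcal Y_i;x_p)\}\ge\tau^2\lambda_{\min}\{T(\mathcal Y_j;x_p)\}.\tag{14}$$

For $\tau>C$, each of the $v\binom K2$ shared indices thus violates (10) in at least one of its two samples. Some $\mathcal Y_j$ then has at least $v(K-1)/2$ violations. If the estimator is non-exploding, the left side of (14) is bounded. For large $\tau$, all $v(K-1)$ shared indices of $E_j$ then violate (10) in $\mathcal Y_j$.

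(iii) Let $g$ fix pointwise a hyperplane containing the anchors and contract its normal direction by $\eta$. Apply $g$ to the last $n-h$ points of $\mathcal X$ to obtain $\mathcal Y$. Both $\mathcal Y$ and $g^{-1}\mathcal Y$ lie in $\mathfrak Y(\mathcal X)$, and (13) holds with $g$ and $\mathcal A$ in place of $g_j$ and $x_p$. Letting $\eta\to0$ forces explosion or implosion. □

For $v\ge2$, the value $v(K-1)$ is therefore the exact worst-case optimum among non-exploding equivariant estimators throughout the regular case. This covers all trimming levels up to $1-\sqrt{2v/n}$. Allowing explosion can improve the count by at most a factor of two.

Moreover, $K=1$ exactly when $(\lfloor n\alpha\rfloor+1)/n$ does not exceed (2). The classical bound is thus the point at which the first unsafe anchors appear.

For a fixed trimming level, optimality holds at every sample and in every dimension. Put

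$$K_\alpha=\lfloor1/(1-\alpha)\rfloor,\qquad \epsilon_\alpha=\{(K_\alpha+1)(1-\alpha)-1\}\Big/\tbinom{K_\alpha+1}2\in(0,1).$$

**Corollary 1** *If $n>v/\epsilon_\alpha$, then $K=K_\alpha$ and $q\ge\epsilon_\alpha n$. At every $\mathcal X$ in general position, the pooled anchored estimator has*

$$\nu(\mathcal X)=v\left\lfloor\frac{\alpha}{1-\alpha}\right\rfloor,$$

*and no equivariant estimator that is non-exploding at $\mathcal X$ has a smaller value.*

*Proof.* Since $h\ge(1-\alpha)n$, the assumption gives $f(K_\alpha+1)>n$. We are therefore in the regular case, with $K\le K_\alpha$.

Since $h<(1-\alpha)n+1$, we have $K_\alpha h\le n+K_\alpha-1$. Hence $h+(K_\alpha-1)(h-v)\le n$, so $k=\lfloor(n-h)/(h-v)\rfloor\ge K_\alpha-1$. Theorems 1(ii) and 2(i) give

$$\min(h,vk)\le\nu(\mathcal X)\le v(K-1)<h.$$

It follows that $k=K-1=K_\alpha-1=\lfloor\alpha/(1-\alpha)\rfloor$. Optimality is Theorem 2(i), and the bound on $q$ follows from (5). □

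For example, take $v=2$, $\alpha=0.8$ and any $n>150$. However 80% of the sample is replaced, at most eight genuine observations are unsafe anchors. By Proposition 1, the anchored MCD at the same trimming level breaks down at about 20% contamination.

## 4 Bias at the normal model

For a normal anchor, the quantity $R$ in (11) is of order $\sqrt v$. We remove this dependence by showing that the algorithm inspects the anchors along only a few directions, which can be listed in advance. For $u\ne0$ let

$$\xi(u)=\Big\{\frac1r\sum_{k=1}^r(u'a_k)^2\Big\}^{1/2}\Big/\|u\|.$$

**Lemma 3** *Let $\mathcal Y\in\mathfrak Y(\mathcal X)$, $s\in(0,1]$ and $b\ge1$. There is a set $U$ of at most*

$$N=2K^2+K\{\log_2(24B^3b^2/s)\}^K$$

*nonzero vectors, not depending on the anchors, with the following property. If $s(\mathcal A)\ge s$ and $\xi(u)\le b$ for all $u\in U$, then the final weight satisfies $w_*\le6B^2b$.*

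*Proof.* Put $\Gamma_j=1+d_j(0)+1/\sigma_j$. Let $\mathcal W$ be the set of vectors $w$ of powers of two such that

$$\frac{s\Gamma_j}{6B^3b}\le w_j\le2b\Gamma_j,\qquad j=1,\dots,L.$$

Each coordinate takes at most $\log_2(24B^3b^2/s)$ values. Let $U$ consist of the nonzero vectors among the directions of Step 2 and the vectors $z_j(w)$ with $w\in\mathcal W$. Then $|U|\le N$.

Assume the two conditions on the anchors. By Minkowski's inequality,

$$o_j(u)\le d_j(0)+\xi(u)/\sigma_j\le b\Gamma_j,\qquad u\in U.\tag{15}$$

In particular, the initial weights satisfy $w_j\le2b\Gamma_j$.

To bound them from below, let $u=S_j^{-1}(m_*-m_j)$ and write

$$u'(m_*-m_j)=u'(a_k-m_j)-u'a_k+u'm_*.$$

If $u\ne0$, taking root mean squares over $k$ and dividing by $(u'S_ju)^{1/2}$ gives $d_j(m_*)\le w_j+(b+B)/\sigma_j$. This inequality is trivial if $u=0$. Also $d_j(0)\le d_j(m_*)+B/\sigma_j$. With (12) we obtain

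$$\Gamma_j\le1+w_j+\frac{b+2B+1}{\sigma_j}\le 2w_j+\frac{4B^3b}{s}\,w_j\le\frac{6B^3b}{s}\,w_j .$$

The initial weight vector thus lies in $\mathcal W$.

If $w\in\mathcal W$ and $w_j$ is doubled, then $w_j<o_j\{z_j(w)\}\le b\Gamma_j$ by (15), so the next vector is again in $\mathcal W$. At termination, therefore, $w_*\le2b\Gamma_*$. Finally, $\Gamma_*\le1+B^2+B\le3B^2$ by (8). □

For $\delta\in(0,1/2]$ put

$$\rho=\{1+r^{-1}\log(1/\delta)\}^{1/2}.$$

**Theorem 3** *For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha$, with the following properties. Let $\mathcal X$ be a random sample from $N(\mu,\Sigma)$ with $\Sigma$ nonsingular, and consider the bounds*

$$\|\Sigma^{-1/2}(\hat t-\mu)\|\le C\rho,\qquad C^{-2}\delta^{2/r}\,\Sigma\preceq\hat T\preceq C^2\rho^2\,\Sigma.\tag{16}$$

*(i) (Independent anchors.) If $n\ge Cv$, then with probability at least $1-e^{-n/C}$ the sample $\mathcal X$ has the following property. For every $\mathcal Y\in\mathfrak Y(\mathcal X)$, every $r\ge1$ and every $\delta$, (16) holds with probability at least $1-\delta$ when $r$ anchors are then drawn independently from $N(\mu,\Sigma)$.*

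*(ii) (Observations as anchors.) For each $\delta$ there is $C'=C'(\alpha,\delta)$ such that, if $n\ge C'v$, the following holds with probability at least $1-e^{-n/C'}$. For every $\mathcal Y\in\mathfrak Y(\mathcal X)$, (16) holds with $r=1$ for all but a fraction $\delta$ of the genuine observations taken as the anchor.*

*Proof.* By equivariance, take $\mu=0$ and $\Sigma=I$. We use two standard facts.

* (F1) For $n\ge v$, with probability at least $1-e^{-n/2}$ we have $\sum_ix_ix_i'\preceq9nI$ (Davidson and Szarek, 2001, Th. II.13).
* (F2) For each $\eta>0$ there is $C_\eta$ such that, if $n\ge C_\eta v$, then with probability at least $1-e^{-n/C_\eta}$ the empirical and normal measures differ by at most $\eta$ on every half-space. This is the Vapnik–Chervonenkis inequality combined with Sauer's lemma (Devroye et al., 1996, Ch. 12–13).

Write $\epsilon=\epsilon_\alpha$. For $C$ large, Corollary 1 gives $K=K_\alpha$ and $q\ge\epsilon n$. A slab of half-width $\epsilon/4$ has normal measure at most $\epsilon/4$. By (F2) with $\eta=\epsilon/8$, it contains at most $\epsilon n/2\le q/2$ points of $\mathcal X$. Hence $S_J\succeq(\epsilon^2/32)I$ for every $q$-subset $J$. Together with (F1), this gives (7) with $\Lambda=32/\epsilon^2$. Since $h/q\le1/\epsilon$, we may take $B$ to depend only on $\alpha$.

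Fix $\mathcal Y$, and set

$$s=\frac{(1-\alpha)\delta^{1/r}}{8K},\qquad b=C_1\rho,$$

where $C_1\ge4$ is chosen below. If the conditions of Lemma 3 hold, then (9) and the lower bound in (11) give (16). It remains to bound the probability that these conditions fail.

The signed distances from the anchors to a fixed hyperplane have joint density at most $(2\pi)^{-r/2}$. A ball of radius $s\sqrt r$ in $\mathbb R^r$ has volume at most $(2\pi e)^{r/2}s^r$. Therefore

$$\sum_jP\{\operatorname{dist}(\mathcal A,\Pi_j)<s\}\le K(2s)^r\le(1-\alpha)\delta/4.\tag{17}$$

For fixed $u$, the variable $r\xi(u)^2$ is $\chi^2_r$, so

$$P\{\xi(u)>b\}\le2^{r/2}e^{-rb^2/4}\le e^{-rb^2/8}.$$

Since $\log(1/s)\le\log\{8K/(1-\alpha)\}+b^2$, we have $N\le C_2b^{2K}$, where $C_2$ depends on $\alpha$ but not on $C_1$. Choose $C_1$ so that $C_2x^{2K}e^{-x^2/16}\le(1-\alpha)/4$ for all $x\ge C_1$. Then

$$\sum_{u\in U}P\{\xi(u)>b\}\le\frac{1-\alpha}4\,e^{-rb^2/16}\le\frac{(1-\alpha)\delta}4.\tag{18}$$

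Adding (17) and (18) proves (i).

For $r=1$, the anchors that violate the conditions of Lemma 3 lie in a union of at most $K$ slabs and $2N$ half-spaces. By (17) and (18), the normal measures of these sets sum to at most $(1-\alpha)\delta/2$. Apply (F2) with $\eta=(1-\alpha)\delta/\{4(K+N)\}$. Since (F2) is uniform over half-spaces, the union contains at most $(1-\alpha)\delta n\le\delta h$ points of $\mathcal X$, simultaneously for all $\mathcal Y$. This proves (ii). □

A scatter estimator can always be rescaled, so its accuracy is measured by the ratio of the upper to the lower factor in (16). On the scale of standard deviations this ratio is $C^2\rho\,\delta^{-1/r}$. Le Cam's two-point method shows that its order cannot be improved, even without equivariance.

**Theorem 4** *Let $2h\le n$ and $\delta\le1/4$. For an arbitrary anchored estimator and constants $c_0>0$ and $0<c_-\le c_+$, consider the bounds*

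$$\|\Sigma^{-1/2}(t-\mu)\|\le c_0,\qquad c_-^2\Sigma\preceq T\preceq c_+^2\Sigma.\tag{19}$$

*Suppose that, with $r$ independent anchors from $N(\mu,\Sigma)$, (19) holds with probability at least $1-\delta$. Suppose that this is so for all $(\mu,\Sigma)$ and for every, possibly random, choice of $\mathcal Y\in\mathfrak Y(\mathcal X)$ made independently of the anchors. Then*

$$\frac{c_+}{c_-}\ge\frac{\rho\,\delta^{-1/r}}{11},\qquad c_0\ge\frac{\Phi^{-1}(1-\delta)}{\sqrt r},$$

*where $\Phi$ is the standard normal distribution function.*

*The same conclusions hold with $r=1$ if, for all $(\mu,\Sigma)$ and with probability tending to one as $n\to\infty$, (19) holds for every $\mathcal Y\in\mathfrak Y(\mathcal X)$ at all but a fraction $\delta$ of the genuine anchors.*

*Proof.* Let $P_0$ and $P_1$ be normal laws such that no pair $(t,T)$ satisfies (19) for both. Let $\omega$ be the integral of the minimum of the densities of $P_0^{\otimes r}$ and $P_1^{\otimes r}$. We claim that $\omega\le2\delta$.

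For independent anchors, draw the first $h$ points of $\mathcal Y$ from $P_0$ and the others from $P_1$. This is a contaminated sample from either law, so only the anchors distinguish the two cases. The two error probabilities therefore sum to at least $\omega$.

For observations as anchors, draw independent pairs $(x_i^0,x_i^1)$ from a maximal coupling of $P_0$ and $P_1$. Put $y_i=x_i^0$ for $i\le h$ and $y_i=x_i^1$ for $i>h$. The indices with $x_i^0=x_i^1$ are genuine in both cases, and at each of them (19) fails for one of the two laws. Their proportion tends to $\omega$, which proves the claim.

For location, take the laws $N(\pm c\,e_1,I)$ with $c>c_0$. Then $\omega=2\Phi(-c\sqrt r)$, and we let $c\downarrow c_0$.

For scatter, take $P_0=N(0,I)$ and $P_1=N\{0,\operatorname{diag}(\eta^2,1,\dots,1)\}$ with $0<\eta<c_-/c_+$. Put $\beta^2=1+\log(1/\eta)$, so that $\eta\beta\le1$. On $[-\eta\beta,\eta\beta]$ the densities of $N(0,1)$ and $N(0,\eta^2)$ are both at least $(2\pi e)^{-1/2}$. Hence $\omega\ge(\eta\beta/3)^r$, and so

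$$1/\eta\ge\beta\,\delta^{-1/r}/6.$$

Taking logarithms gives $\rho^2\le\beta^2+\log6\le3\beta^2$. Thus $1/\eta\ge\rho\,\delta^{-1/r}/(6\sqrt3)$, and we let $\eta\uparrow c_-/c_+$. □

Let $2h\le n$, and let $n$ be at least a sufficiently large multiple of $v+\log(1/\delta)$. Theorems 3 and 4 then show that the minimax ratio $c_+/c_-$ is of order $\rho\,\delta^{-1/r}$, uniformly in $v$, $r$ and $\delta\le1/4$, up to factors depending on $\alpha$. The location bound is of optimal order when $\delta\le4^{-r}$. For a single anchor this covers every $\delta\le1/4$.

## 5 Concluding remarks

Affine equivariance is compatible with resistance to a majority of outliers, provided that a few anchors are allowed to fail. For a fixed trimming level their number does not grow with $n$. This supports the practice of starting a clustering procedure from many observations, although our results concern the estimator of §2.2 and not the Forward Search.

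Efficiency on clean data can be retained. Given an equivariant pilot estimator $(t_0,T_0)$ and a constant $D$, report the pilot when $d_j(t_0)\le D$ and $D^{-2}S_j\preceq T_0\preceq D^2S_j$ for every candidate $j$. Otherwise report $(\hat t,\hat T)$. Taking $j=*$ shows that Theorems 1 and 3 persist, with constants that also depend on $D$. For uncontaminated normal data in fixed dimension, all candidates satisfy (8) in standardized coordinates with probability tending to one. With $D=2B^2$, and $B$ as in the proof of Theorem 3, any consistent pilot is then reported with probability tending to one. This applies in particular to the sample mean and covariance matrix.

Several questions remain open. We have not optimized the dependence of the constants on $\alpha$. The optimal number of unsafe anchors is not determined in general outside the regular case. For estimators that may explode, we know its worst-case value only within a factor of two, and only for $v\ge2$. Finally, Step 1 enumerates subsets. Steps 2 and 3 need only a short list of nonsingular fits, one of which satisfies (8), so faster list-decoding algorithms could replace Step 1 at the cost of a larger $K$.
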